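# Optimal duality gap and tracking rates for inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-order primal-dual system of Sun, He and Long, which has viscous damping $\alpha/t^q$, time scaling $t^s$, Hessian-driven damping and Tikhonov coefficient $c/t^p$. For all $c,p>0$, we determine the exact worst-case exponent of the duality gap on bounded sets along the trajectory. Its largest value is $1+q+s$, attained exactly when $p=1+q+s$ and $c\ge\alpha p$. In this fastest regime the trajectory also converges strongly to the minimal norm saddle point. For $p<1+q+s$, we further obtain the optimal rates for the distance to the Tikhonov curve and for the full duality gap of the regularized problem. The upper bounds hold in Hilbert spaces, allow nonlinear coupling and use no Lipschitz condition. One bilinear example shows that the exponents cannot be improved.

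**AMS classification:** 34D05; 37N40; 90C25; 90C47.

## 1. Introduction

Inertial dynamics for convex minimization are often equipped with two additional terms. Hessian-driven damping, introduced by Alvarez et al. [1], attenuates oscillations. A vanishing Tikhonov term selects the minimizer of least norm. Boţ et al. [3] combined the two. For the slowly damped system
$$\ddot x+\frac{\alpha}{t^q}\dot x+\nabla f(x)+\frac c{t^p}x=0,\qquad 0<q<1,$$
László [7] proved strong convergence when $p<q+1$. Li, He and Xiao [8] recently included $p=q+1$ and obtained $f(x(t))-\min f=o(t^{-p})$.

We consider the saddle point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\Phi(x,y)-g(y).\tag{1}$$
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f,g$ are convex, $\Phi$ is convex-concave, and all three functions are of class $C^1$. The set $\Omega$ of saddle points is assumed nonempty, and $\bar z=(\bar x,\bar y)$ is its element of minimal norm. Put
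$$z=(x,y),\qquad \varphi(z)=f(x)+g(y),\qquad B=(\nabla_x\Phi,-\nabla_y\Phi).$$
The system under study is
$$\ddot z+\frac{\alpha}{t^q}\dot z+\gamma\dot G+t^sG=0,\qquad G:=\nabla\varphi(z)+B(z+\theta\dot z)+\frac c{t^p}z,\tag{2}$$
where
$$\theta(t)=\frac{t^{2q+s}-2\gamma qt^{2q-1}+\gamma t^q}{(\alpha-1)(t^{q+s}-\gamma qt^{q-1})},$$
$\alpha>1$, $0<q<1$, $\gamma,s\ge0$, $c,p>0$ and $t\ge t_0>(\gamma q)^{1/(s+1)}$. For $\Phi(x,y)=\langle Kx,y\rangle$, this is exactly the system of Sun, He and Long [12].

Let $z_t=(x_t,y_t)$ be the saddle point of $\mathcal L_t(x,y):=\mathcal L(x,y)+\frac c{2t^p}(\|x\|^2-\|y\|^2)$. The main result of [12] (Theorem 4.2 and Corollary 4.3) concerns bilinear coupling in finite dimensions and assumes
$$p<1,\qquad p<2q+s,\qquad \kappa_0:=\min\Big\{1-2q-\frac{s+p}2,\ \frac{1+p-s-3q}2\Big\}>0.\tag{3}$$
It states that $z(t)\to\bar z$ and
$$\begin{gathered}\|z(t)-z_t\|=\mathcal O(t^{-\kappa_0}),\qquad \mathcal L_t(x(t),y_t)-\mathcal L_t(x_t,y(t))=\mathcal O(t^{-2q-s-2\kappa_0}),\\ \mathcal L(x(t),\bar y)-\mathcal L(\bar x,y(t))=\mathcal O(t^{-\min\{p,\kappa_0\}}).\end{gathered}\tag{4}$$
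The last exponent is always below $2/3$. The faster rate $\mathcal O(t^{-2q-s})$ is proved in [12, Theorem 3.1] for the disjoint range $1+q+s<p<2+s$.

Zhang and Zhang [14] subsequently treated a related system with general scaling $\beta(t)$ and extrapolation proportional to $t$. They obtained the gap rates $\mathcal O(1/(t^2\beta(t)))$ and $o(1/\beta(t))$ for rapidly and slowly vanishing regularization, respectively. Accelerated rates without regularization can be found in [6, 13]. These gaps are evaluated at a fixed saddle point. Such a gap vanishes identically when $f,g$ are affine and $\Phi$ is bilinear, so it need not measure optimality.

For first-order monotone flows, Suh, Park and Ryu [11] and Boţ and Nguyen [4] showed that a Tikhonov term accelerates the decay of the residual. Li and Xiao [9] obtained an $\mathcal O(t^{-2})$ residual for a system with damping $\alpha/t$, in which the derivative of the whole saddle operator has a coefficient proportional to $t$. In these systems monotonicity can be applied directly to increments of the trajectory. This argument does not carry over to (2), where $\nabla\varphi$ and $B$ are evaluated at different points.

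We use two stronger measures of optimality. For $u=(u_x,u_y)$, let $Q(z,u):=\mathcal L(x,u_y)-\mathcal L(u_x,y)$. For a bounded set $\mathcal B$ that meets $\Omega$, let
$$\operatorname{Gap}_{\mathcal B}(z):=\sup_{u\in\mathcal B}Q(z,u),\qquad \operatorname{Gap}_t(z):=\sup_{y'\in\mathcal Y}\mathcal L_t(x,y')-\inf_{x'\in\mathcal X}\mathcal L_t(x',y).$$
Define $\sigma:=1+q+s$, $\kappa:=\min\{1-q,\sigma-p\}$ and
$$\rho:=\begin{cases}p,&p<\sigma,\\ \sigma-\frac{(1-q)(1-\nu)}2,&p\ge\sigma,\end{cases}\qquad\text{where}\quad \nu:=\begin{cases}\min\{1,\frac c{\alpha\sigma}\},&p=\sigma,\\ 0,&p>\sigma.\end{cases}$$
Our contributions are the following.

1. For all $c,p>0$, we prove $\operatorname{Gap}_{\mathcal B}(z(t))=\mathcal O(t^{-\rho})$. For $p\le\sigma$, this holds together with strong convergence to $\bar z$.
2. We replace (3) by $p<\sigma$, and improve the first two rates in (4) to $\|z(t)-z_t\|=\mathcal O(t^{-\kappa})$ and $\operatorname{Gap}_t(z(t))=\mathcal O(t^{-p-2\kappa})$.
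3. We show that $\rho$, $\kappa$ and $p+2\kappa$ are optimal. Hence the best guaranteed rate is $t^{-\sigma}$, and it requires both $p=\sigma$ and $c\ge\alpha\sigma$.

The main tool is an energy function that involves neither $\bar z$ nor $z_t$. It is built from an average of the operator values along the trajectory. All rates concern $z(t)$ itself.

Section 2 constructs this average. Section 3 introduces the energy and treats $p\ge\sigma$. Section 4 treats $p<\sigma$ and strong convergence. Section 5 proves optimality.

## 2. Preliminaries

Write
$$a=\alpha t^{-q},\qquad \beta=t^s,\qquad \epsilon=ct^{-p},\qquad F=\nabla\varphi+B,\qquad v=\dot z+\gamma G.$$
A *global solution* of (2) is a curve $z$ on $[t_0,\infty)$ such that $z,v$ are of class $C^1$ and
$$\dot v+a\dot z+\beta G=0.\tag{5}$$

We work on $[t_1,\infty)$, where $t_1\ge\max\{1,t_0\}$ is sufficiently large. The time $t_1$ and the positive constants $C,c_0$ depend only on the parameters of (2). Constants denoted by $M$ may also depend on an upper bound for
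$$\|\bar z\|+\|z(t_1)\|+\|v(t_1)\|+\|F(z(t_1))\|.$$
Constants may change from line to line. The symbol $\asymp$ denotes two-sided bounds with constants $c_0,C$.

The operator $F$ is continuous and monotone, hence maximally monotone. We have $\Omega=F^{-1}(0)$, $F(z_t)+\epsilon z_t=0$ and $Q(z,u)\le\langle F(z),z-u\rangle$.

**Lemma 2.1** ([2, Theorem 23.44]). *If a maximally monotone operator $F$ has a zero, then the zero of $F+\epsilon I$ converges strongly, as $\epsilon\downarrow0$, to the zero of $F$ of minimal norm. In particular, $z_t\to\bar z$.*

Given a global solution, define $r(t)\in\mathcal X\times\mathcal Y$ and $\delta(t)\in\mathbb R$ by the linear equations
$$\theta\dot r=G-P,\qquad \theta\dot\delta+\delta=\theta\langle G-P,\dot z\rangle,\qquad\text{where } P:=r+\epsilon z,\tag{6}$$
with $r(t_1)=F(z(t_1))$ and $\delta(t_1)=0$. The pair $(r,\delta)$ is a continuous analogue of the ergodic certificates of Monteiro and Svaiter [10]. It certifies the current point because $z$ is itself an average of the extrapolated points $z+\theta\dot z$.

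**Lemma 2.2.** *For all $t,t'\ge t_1$ and all $u$, we have $\delta(t)\ge0$ and*
$$\theta\tfrac d{dt}Q(z,u)+Q(z,u)\le\langle G-\epsilon z,\ z+\theta\dot z-u\rangle,\tag{7}$$
$$Q(z,u)\le\delta+\langle r,z-u\rangle,\tag{8}$$
$$\langle r(t)-r(t'),z(t)-z(t')\rangle\ge-\delta(t)-\delta(t'),\tag{9}$$
$$\frac\epsilon2\|z-z_t\|^2\le\mathcal L_t(x,y_t)-\mathcal L_t(x_t,y)\le\operatorname{Gap}_t(z)\le\delta+\frac{\|P\|^2}{2\epsilon}.\tag{10}$$

*Proof.* Let $w=z+\theta\dot z$ and $\Psi(z,u)=\Phi(x,u_y)-\Phi(u_x,y)$, so that $Q(z,u)=\varphi(z)-\varphi(u)+\Psi(z,u)$. Since $\Psi(\cdot,u)$ is convex and $\Phi$ is convex-concave,
$$\theta\tfrac d{dt}\Psi(z,u)+\Psi(z,u)\le\Psi(w,u)\le\langle B(w),w-u\rangle.$$
Convexity also gives $\theta\frac d{dt}\varphi(z)+\varphi(z)-\varphi(u)\le\langle\nabla\varphi(z),w-u\rangle$. Adding the two inequalities proves (7).

By (6), the function $\ell=\delta+\langle r,z-u\rangle$ satisfies $\theta\dot\ell+\ell=\langle G-\epsilon z,w-u\rangle$. Moreover, $\ell(t_1)\ge Q(z(t_1),u)$. Comparison with (7) proves (8). Taking $u=z(t)$ in (8) gives $\delta(t)\ge0$, and the antisymmetry of $Q$ gives (9).

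The first inequality in (10) follows from strong convexity-concavity, and the second from the definition. For the third, (8) yields
$$Q(z,u)+\frac\epsilon2(\|z\|^2-\|u\|^2)\le\delta+\langle P,z-u\rangle-\frac\epsilon2\|z-u\|^2,$$
and we maximize over $u$. ∎

## 3. Fast convergence of the duality gap

We first introduce the energy, for arbitrary $p>0$. Set
$$b=\beta-\gamma a,\quad \omega=b\theta,\quad \eta=\frac\gamma\omega,\quad m=a\theta-1,\quad k=\epsilon\omega\theta,\quad \mu=\frac1{m+k},\quad \lambda=k\mu=1-m\mu.$$
With $m_0=1/(\alpha-1)$, the formula for $\theta$ gives
$$\begin{gathered}\theta\asymp t^q,\qquad k\asymp t^{2q+s-p},\qquad m=m_0+\mathcal O(t^{-q}),\qquad \dot m=\mathcal O(t^{-1-q}),\\ \omega=m_0t^{q+s}(1+\mathcal O(t^{-q})),\qquad \dot\omega/\omega=(q+s)/t+\mathcal O(t^{-1-q}).\end{gathered}\tag{11}$$
The functions $b,\theta,\omega,m,k,\mu$ are positive on $[t_1,\infty)$, and their logarithmic derivatives are $\mathcal O(1/t)$. The function $\chi:=\eta/\sqrt\mu$ satisfies $\eta\le C\chi$ and $\chi^2=m\eta^2+\gamma^2\epsilon/b\to0$.

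Put
$$D=b\delta,\qquad R=\omega P,\qquad H=\omega G,\qquad \Lambda=R+(1+m)v,\qquad Y=H-(1-\lambda)R,$$
and define
$$V:=D+\frac12\|v\|^2+\frac\mu2\|R+v\|^2+\frac{\eta m\mu}2\|R\|^2.$$
Since $m,\mu,\eta$ are bounded,
$$V\asymp D+\|v\|^2+\mu\|R\|^2\asymp D+\|v\|^2+\mu\|\Lambda\|^2.\tag{12}$$

**Lemma 3.1.** *Let $z$ be a global solution of (2). Put $N=(1+m\eta)R+v$ and*
$$S=\mu\frac{\dot\omega}\omega\langle N,R\rangle+\frac{\dot\mu}2\|R+v\|^2+\frac12\frac{d(\eta m\mu)}{dt}\|R\|^2.$$
*Then, for $t\ge t_1$,*
$$\dot V+\frac1\theta\Big(\frac D2+\mu\|\Lambda\|^2+\lambda m\|v\|^2+\frac\eta2\|Y\|^2\Big)\le\frac{C\chi\lambda}\theta V+S-\frac{p\lambda}{t\theta}\langle N,z\rangle.\tag{13}$$
*Consequently,*
$$\dot V+\frac{c_0}\theta\big(D+\mu\|\Lambda\|^2+\lambda V\big)\le\frac CtV+\frac{C\lambda}{t\theta}\sqrt{V/\mu}\ \|z\|.\tag{14}$$

*Proof.* Equations (5) and (6) become
$$\begin{aligned}\dot z&=v-\eta H,&\theta\dot R&=H-R+k\dot z+\theta\frac{\dot\omega}\omega R-\frac{pk}tz,\\ \theta\dot v&=-(1+m)v-H,\qquad&\theta\dot D&=-D+\langle H-R,\dot z\rangle+\theta\frac{\dot b}bD.\end{aligned}$$
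Differentiating $V$ and using $k\mu=\lambda$ and $m\mu=1-\lambda$, we obtain
$$\theta\dot V=-\Big(1-\theta\frac{\dot b}b\Big)D+J_0+\eta J_1+\theta S-\frac{p\lambda}t\langle N,z\rangle,$$
where
$$\begin{aligned}J_0&=-\langle\Lambda,v\rangle-\mu\langle R+v,\Lambda\rangle+\lambda\langle R+v,v\rangle,\\ J_1&=-\langle H-R,H\rangle-\lambda\langle R+v,H\rangle+(1-\lambda)\langle R,H-R\rangle+m\lambda\langle R,v-\eta H\rangle.\end{aligned}$$
Substituting $R+v=\Lambda-mv$ gives $J_0=-\mu\|\Lambda\|^2-\lambda m\|v\|^2$. Substituting $H=Y+(1-\lambda)R$ gives
$$\begin{aligned}J_1&=-\|Y\|^2-\lambda\langle Y,v+m\eta R\rangle-\lambda(1-\lambda)(1+m\eta)\|R\|^2+\lambda(m-1+\lambda)\langle R,v\rangle\\ &\le-\tfrac12\|Y\|^2+\tfrac\lambda2\|v+m\eta R\|^2+\lambda(m+1)\|R\|\|v\|.\end{aligned}$$
By (12), $\eta\|R\|\le C\chi\sqrt V$. Hence $\eta J_1\le-\frac\eta2\|Y\|^2+C\chi\lambda V$. Since $\theta\dot b/b\to0$, this proves (13).

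Again by (12), $|S|\le CV/t$, $\|N\|\le C\sqrt{V/\mu}$ and $\lambda V\le C(D+\mu\|\Lambda\|^2+\lambda m\|v\|^2)$. As $\chi\to0$, inequality (14) follows. ∎

For $p\ge\sigma$ we also need an a priori bound. It comes from the energy in [12, Theorem 3.1], with its Tikhonov part omitted. Let $e=z-\bar z$, $d=1-qt^{q-1}$, $A=(\alpha-1)(t^{q+s}-\gamma qt^{q-1})$ and
$$\mathcal E:=A\theta\,Q(z,\bar z)+\frac12\|(\alpha-1)e+t^qv\|^2+\frac{(\alpha-1)d}2\|e\|^2.$$

**Lemma 3.2.** *Let $p\ge\sigma$. Then, for $t\ge t_1$,*
$$\dot{\mathcal E}+c_0A\epsilon\,\mathcal E+\tfrac18t^q\|v\|^2\le-A\epsilon\langle\bar z,e\rangle+Mt^{q-2}(1+\mathcal E).\tag{15}$$
*Moreover, $\mathcal E(t)+\|z(t)\|\le M$ and $\int_t^{2t}\xi^q\|v(\xi)\|^2d\xi\le M$.*

*Proof.* By (5), the derivative of $(\alpha-1)e+t^qv$ is $-d\dot z-AG/(\alpha-1)$. Also, $A\theta=t^q(A/(\alpha-1)+\gamma d)$. Using these identities and (7) with $u=\bar z$, we get
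$$\dot{\mathcal E}\le\big(\dot A\theta+A\dot\theta-A\big)Q(z,\bar z)-A\epsilon\langle z,e+\theta\dot z\rangle-t^qd\|\dot z\|^2-\frac{\gamma t^qA}{\alpha-1}\|G\|^2+\frac{\alpha-1}2\dot d\,\|e\|^2.\tag{16}$$
Since $A\epsilon\le C/t$, we have $A\epsilon\theta|\langle z,\dot z\rangle|\le\frac14t^q\|\dot z\|^2+Ct^{q-2}\|z\|^2$. Together with $\|v\|^2\le2\|\dot z\|^2+2\gamma^2\|G\|^2$, this gives
$$\dot{\mathcal E}+\tfrac A2Q(z,\bar z)+A\epsilon\|e\|^2+\tfrac14t^q\|v\|^2\le-A\epsilon\langle\bar z,e\rangle+Mt^{q-2}(1+\mathcal E).$$
Now (15) follows from $\mathcal E\asymp A\theta Q(z,\bar z)+\|e\|^2+t^{2q}\|v\|^2$.

Whenever $\mathcal E\ge C\|\bar z\|^2$ with $C$ large, (15) gives $\dot{\mathcal E}\le Mt^{q-2}(1+\mathcal E)$. Since $t^{q-2}$ is integrable, $\mathcal E\le M$. Integrating (15) over $[t,2t]$ proves the last assertion. ∎

**Remark 1.** Global solutions exist for all initial values of $(z,v)$ if, for example, $\gamma>0$, $t_0\ge1$ and $\nabla\varphi$ is Lipschitz on bounded sets. Indeed, $\theta>0$ in this case, and
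$$z+\theta\dot z=(I+\gamma\theta B)^{-1}\big(z+\theta(v-\gamma\nabla\varphi(z)-\gamma\epsilon z)\big).$$
With $G=(v-\dot z)/\gamma$ in (5), this is a differential equation for $(z,v)$ that is Lipschitz on bounded sets. Inequality (16) holds for every $p$ and gives $\dot{\mathcal E}\le\mathrm{const}\cdot(1+\mathcal E)$ on bounded time intervals, which excludes blow-up.

**Theorem 3.3.** *Let $z$ be a global solution of (2) and let $p\ge\sigma$. Then*
$$V(t)\le Mt^{-1-q-(1-q)\nu}\qquad(t\ge t_1).\tag{17}$$
*In particular, $\|r\|\le Mt^{-\rho}$, $\delta\le Mt^{-\sigma-(1-q)\nu}$ and*
$$\operatorname{Gap}_{\mathcal B}(z(t))=\mathcal O(t^{-\rho})$$
*for every bounded set $\mathcal B$ that meets $\Omega$.*

*Proof.* The last assertions follow from (17), because $r=R/\omega-\epsilon z$, $\delta=D/b$, the trajectory is bounded and (8) holds. We prove (17).

Here $k\le Ct^{q-1}$, $\mu\asymp1$ and $\lambda/\theta=\mu\epsilon\omega\le C/t$. Thus (14) and Lemma 3.2 give
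$$\dot V+c_0t^{-q}(D+\|\Lambda\|^2)\le\frac CtV+Mt^{-3}.\tag{18}$$
We have $V\le C(D+\|\Lambda\|^2+\min\{\|v\|^2,\|R\|^2\})$. Since $q<1$, it follows that
$$\tfrac d{dt}(t^3V)\le Ct^2\min\{\|v\|^2,\|R\|^2\}+M.$$
Summing over dyadic intervals, we obtain for $0\le l\le1-q$ the implication
$$\int_t^{2t}\xi^q\min\{\|v\|^2,\|R\|^2\}\,d\xi\le Mt^{-l}\ \ (t\ge t_1)\quad\Longrightarrow\quad V\le Mt^{-1-q-l}.\tag{19}$$
Lemma 3.2 allows $l=0$. Integrating (18) as well, we conclude that for every $p\ge\sigma$,
$$V\le Mt^{-1-q},\qquad \int_t^{2t}\xi^q(D+\|\Lambda\|^2)\,d\xi\le Mt^{q-1}.\tag{20}$$

**Case I: $\nu=0$.** The claim is contained in (20).

**Case II: $\nu=1$**, that is, $p=\sigma$ and $c\ge\alpha\sigma$. We subtract a multiple of $\|z\|^2$ from $t^2V$. A similar correction of the kinetic energy is used in [9].

Let $j=\min\{q,1-q\}$. By (11), the functions $\eta$, $\chi$, $m-m_0$ and $\mu-1/m_0$ are $\mathcal O(t^{-j})$. Also, $\dot\mu=\mathcal O(t^{-1-j})$ and $\lambda/\theta=c/t+\mathcal O(t^{-1-j})$. Substituting $R=\Lambda-(1+m)v$ in $V$ and $S$, we find
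$$\frac2tV+S-\frac{\lambda m}\theta\|v\|^2\le\frac{\sigma(1+m_0)-cm_0}t\|v\|^2+\frac2tD+\frac Ct\|\Lambda\|\sqrt V+Ct^{-1-j}V.$$
The first coefficient on the right equals $m_0(\alpha\sigma-c)/t\le0$.

Next, $N=\Lambda-m\dot z-m\eta(Y-\lambda R)$ and $\|\dot z\|\le C\sqrt V+\eta\|Y\|$. Therefore
$$-\frac{p\lambda}{t\theta}\langle N,z\rangle\le\frac{pcm_0}{t^2}\langle\dot z,z\rangle+\frac M{t^2}\big(\|\Lambda\|+\eta\|Y\|+t^{-j}\sqrt V\big).$$
Young's inequality gives
$$\frac Ct\|\Lambda\|\sqrt V+\frac M{t^2}\big(\|\Lambda\|+\eta\|Y\|+t^{-j}\sqrt V\big)\le\frac\mu\theta\|\Lambda\|^2+\frac\eta{2\theta}\|Y\|^2+Mt^{-1-j}(V+t^{-2}).$$
Inserting these three estimates in (13), and using $2/t\le1/(2\theta)$, we arrive at
$$\frac d{dt}\Big(t^2V-\frac{pcm_0}2\|z\|^2\Big)\le Mt^{-1-j}(t^2V+1).$$
Since $\|z\|\le M$, Gronwall's lemma yields $t^2V\le M$.

**Case III: $0<\nu<1$.** We compare the trajectory with its time shifts. Define
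$$\tau=\frac{t^\sigma}{\alpha\sigma},\qquad \iota=\frac{1-q}{2\sigma},\qquad Z=z+\frac va+\frac{\beta\theta}ar.$$
Then $d\tau/dt=\beta/a$, and a prime will denote $d/d\tau$. By (5) and (6),
$$\dot Z=-\frac\beta aP+\frac d{dt}\Big(\frac1a\Big)v+\frac d{dt}\Big(\frac{\beta\theta}a\Big)r.$$
Hence, for every $p\ge\sigma$,
$$\|Z-z\|+\tau\|Z'+P\|\le Mt^q\big(\sqrt V+t^{-1}\big).\tag{21}$$
In the present case $\epsilon=\nu/\tau$. Since $v=(\Lambda-R)/(a\theta)$, we can write
$$Z-z=\vartheta P+\psi,\qquad \vartheta=\frac{m\beta+\gamma a}{a^2},\qquad \psi=\frac\Lambda{a^2\theta}-\frac{\beta\theta\epsilon}az.$$
Here $\vartheta\asymp\tau^{1-2\iota}$, $|\vartheta'|\le C\vartheta/\tau$ and $\|\psi\|\le M(t^q\|\Lambda\|+t^{q-1})$. Regard all quantities as functions of $\tau$, and let $\Xi=\delta+\|\psi\|^2/\vartheta$. Then (20) and (21) imply
$$\|P\|\le M\tau^{\iota-1},\qquad \|Z-z\|+\tau\|Z'+P\|\le M\tau^{-\iota},\qquad \int_\tau^{2\tau}\Xi\le M\tau^{-2\iota}.\tag{22}$$

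Fix $\bar\tau$ so large that $h_0:=(2\bar\tau)^{1-\iota}$ satisfies $\tau(t_1)\le h_0\le\bar\tau/2$. For $h\in[h_0,2h_0]$, write $\Delta Z(\tau)=\Delta_hZ(\tau)=Z(\tau+h)-Z(\tau)$, and likewise for other functions. For $\tau\in[h,2\bar\tau]$ we have $\tau^{-\iota}\le h/\tau\le1$, so $\|\Delta Z-\Delta z\|\le Mh/\tau$. By (9) and $|\Delta\epsilon|\le h/\tau^2$,
$$\begin{aligned}\langle\Delta P,\Delta z\rangle+\delta(\tau)+\delta(\tau+h)&\ge\frac\nu\tau\|\Delta z\|^2-\frac{Mh}{\tau^2}\|\Delta z\|\\ &\ge\frac\nu\tau\|\Delta Z\|^2-\frac{Mh}{\tau^2}\|\Delta Z\|-\frac{Mh^2}{\tau^3}.\end{aligned}$$
By Young's inequality and (22),
$$\begin{aligned}\langle\Delta P,\Delta(Z-z)\rangle&\ge\frac\vartheta2\|\Delta P\|^2-\frac1{2\vartheta}\|(\Delta\vartheta)P(\tau+h)+\Delta\psi\|^2\\ &\ge\frac\vartheta2\|\Delta P\|^2-ME(\tau),\end{aligned}$$
where $E(\tau):=h^2\tau^{-3}+\Xi(\tau)+\Xi(\tau+h)$ satisfies $\int_\tau^{2\tau}E\le M(h/\tau)^2$. Since $\|\Delta Z'+\Delta P\|\le Mh/\tau^2$, we obtain
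$$\frac12\big(\|\Delta Z\|^2\big)'+\frac\nu\tau\|\Delta Z\|^2+\frac\vartheta2\|\Delta P\|^2\le\frac{Mh}{\tau^2}\|\Delta Z\|+ME.$$
Thus $\Upsilon:=(\tau/h)^{2\nu}\|\Delta Z\|^2$ satisfies $\Upsilon(h)\le M$ and
$$\Upsilon'+(\tau/h)^{2\nu}\vartheta\|\Delta P\|^2\le\frac M\tau(h/\tau)^{1-\nu}\sqrt\Upsilon+M(\tau/h)^{2\nu}E.$$
Because $\nu<1$, the integrals of $\tau^{-1}(h/\tau)^{1-\nu}$ and $(\tau/h)^{2\nu}E$ over $[h,2\bar\tau]$ are bounded independently of $h$ and $\bar\tau$. Integration gives $\max\Upsilon\le M+M\sqrt{\max\Upsilon}$, so $\Upsilon\le M$. The integral of the second term on the left is then bounded too. Since $h/\bar\tau\asymp\bar\tau^{-\iota}$,
$$\max_{[\bar\tau,2\bar\tau]}\|\Delta_hZ\|^2+\int_{\bar\tau}^{2\bar\tau}\vartheta\|\Delta_hP\|^2d\tau\le M\bar\tau^{-2\iota\nu}\qquad(h_0\le h\le2h_0).\tag{23}$$

Finally, we average over $h$. By (22), on $[\bar\tau,2\bar\tau]$,
$$\Big\|P+\frac1{h_0}\int_{h_0}^{2h_0}\Delta_hP\,dh+\frac{\Delta_{2h_0}Z-\Delta_{h_0}Z}{h_0}\Big\|\le M\bar\tau^{-1-\iota}.$$
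As $\bar\tau\vartheta\asymp h_0^2$ on this interval, Jensen's inequality and (23) give
$$\int_{\bar\tau}^{2\bar\tau}\vartheta\|P\|^2d\tau\le M\bar\tau^{-2\iota\nu}.$$
Now $\vartheta\|P\|^2d\tau\asymp t^q\|R\|^2dt$ and $\tau^{-2\iota\nu}\asymp t^{-(1-q)\nu}$. So the hypothesis of (19) holds with $l=(1-q)\nu$, bounded values of $t$ being covered by (20). This proves (17). ∎

**Remark 2.** For $p>\sigma$, Theorem 3.3 improves the rate $t^{-2q-s}$ of [12, Theorem 3.1] by the factor $t^{-(1-q)/2}$. It applies to a stronger gap and does not need $p<2+s$. Choosing $p=\sigma$ and $c\ge\alpha\sigma$ gains the same factor once more. In the time $\tau$, this threshold corresponds to the anchor coefficient $1/\tau$ for first-order flows [4, 11].

## 4. Strong convergence and tracking of the Tikhonov curve

For $p<\sigma$, the term $\lambda V/\theta$ in (14) dominates $V/t$. This gives the following strengthening of [12, Theorem 4.2].

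**Theorem 4.1.** *Let $z$ be a global solution of (2), and let $0<p<\sigma$. Then $z(t)\to\bar z$ strongly. With $\kappa=\min\{1-q,\sigma-p\}$, we have for $t\ge t_1$*
$$\frac\epsilon2\|z(t)-z_t\|^2\le\operatorname{Gap}_t(z(t))\le\delta+\frac{\|P\|^2}{2\epsilon}\le\frac{C\|\bar z\|^2+M\exp(-c_0t^\kappa)}{t^{p+2\kappa}}.$$
*In particular, $\|z(t)-z_t\|=\mathcal O(t^{-\kappa})$ and $\operatorname{Gap}_t(z(t))=\mathcal O(t^{-p-2\kappa})$. The asymptotic constants depend on problem (1) only through $\|\bar z\|$.*

*Proof.* Let $W=\theta^2V/(\mu k^2)$. By (12) and $\mu k\le1$,
$$\delta+\frac{\|P\|^2}{2\epsilon}=\epsilon\theta^2\Big(\frac Dk+\frac{\|R\|^2}{2k^2}\Big)\le C\epsilon W.\tag{24}$$
Monotonicity of $F$ gives $\langle z_t,z_t-\bar z\rangle\le0$, so $\|z_t\|\le\|\bar z\|$. Hence (10) and (24) imply $\|z\|\le\|\bar z\|+C\sqrt W$.

The logarithmic derivative of $\theta^2/(\mu k^2)$ is $\mathcal O(1/t)$, and $\lambda/\theta\asymp t^{-q}\min\{1,k\}\asymp t^{\kappa-1}$. Therefore (14) yields
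$$\dot W+c_0t^{\kappa-1}W\le\frac CtW+\frac Ct\sqrt W\,\|z\|\le\frac CtW+\frac Ct\sqrt W\,\|\bar z\|.$$
Since $\kappa>0$, multiples of $W/t$ are absorbed on the left for $t_1$ large. By Young's inequality,
$$\frac d{dt}(t^{2\kappa}W)\le-c_0t^{\kappa-1}\big(t^{2\kappa}W-C\|\bar z\|^2\big).$$
Integration gives $t^{2\kappa}W\le C\|\bar z\|^2+M\exp(-c_0t^\kappa)$. The estimates follow from (10) and (24), and strong convergence follows from Lemma 2.1. ∎

**Corollary 4.2.** *Let $z$ be a global solution of (2), and let $0<p\le\sigma$. Then $z(t)\to\bar z$ strongly, and*
$$\operatorname{Gap}_{\mathcal B}(z(t))=\mathcal O(t^{-\rho}),\qquad \mathcal L(x(t),\bar y)-\mathcal L(\bar x,y(t))=o(t^{-\rho})$$
*for every bounded set $\mathcal B$ that meets $\Omega$.*

*Proof.* Theorems 3.3 and 4.1 give $\|r\|=\mathcal O(t^{-\rho})$ and $\delta=o(t^{-\rho})$. By (8), it only remains to prove strong convergence for $p=\sigma$. We use the projection argument found in [8, 9].

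By (8), $\limsup Q(z(t),u)\le0$ for every $u$. Since $Q(\cdot,u)$ is weakly lower semicontinuous, all weak cluster points of the bounded trajectory belong to $\Omega$. As $\bar z$ is the projection of $0$ onto $\Omega$, it follows that $\liminf\langle\bar z,z(t)-\bar z\rangle\ge0$. Now $A\epsilon\asymp1/t$, so (15) gives $\dot{\mathcal E}+c_0\mathcal E/t\le o(1/t)$. Multiplying by $t^{c_0}$ and integrating, we get $\mathcal E\to0$. ∎

**Remark 3.** Under (3), we have $\kappa=1-q>\kappa_0$ and $p+2\kappa>2q+s+2\kappa_0$. The improvement is therefore strict wherever [12, Theorem 4.2] applies. For the parameters $q=0.42$, $s=0.005$, $p=0.268$ of [12, Example 5.1], the decay exponents are as follows.

| Quantity | [12] | Theorem 4.1 and Corollary 4.2 |
|---|---|---|
| Distance from $z(t)$ to $z_t$ | 0.0015 | 0.58 |
| Gap of $\mathcal L_t$ | 0.848 | 1.428 |
| Gap of $\mathcal L$ | 0.0015 | 0.268 |

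## 5. An example showing optimality

Planar rotations are standard test cases for anchored flows [11], and direct sums of planar problems were used for lower bounds by Davis and Yin [5]. We use the same devices.

**Example 5.1.** Let $\mathcal X=\mathcal Y=\ell^2$ and
$$\mathcal L(x,y)=\sum_{n\ge0}2^{-n}\Big(x_n-\frac1{n+1}\Big)y_n,$$
with $f=0$, $\Phi(x,y)=\sum_n2^{-n}x_ny_n$ and $g$ linear. The unique saddle point is given by $\bar x_n=1/(n+1)$ and $\bar y=0$. Let $\mathcal B$ be the closed unit ball centered at $\bar z$. Since $Q(z,u)=\langle F(z),\bar z-u\rangle$, we have $\operatorname{Gap}_{\mathcal B}(z)=\|F(z)\|$.

The operator $B$ is bounded and skew, so $I+\gamma\theta B$ is invertible. Thus (2) is a linear differential equation for $(z,v)$, and it has a unique global solution for all initial data.

**Theorem 5.2.** *In Example 5.1, the following statements hold.*

*(i) For every $p>0$ and every solution, $\limsup_{t\to\infty}t^p\operatorname{Gap}_{\mathcal B}(z(t))>0$.*

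*(ii) If $p<\sigma$, every solution satisfies*
$$\limsup_{t\to\infty}\,t^\kappa(\log t)\|z(t)-z_t\|>0,\qquad \limsup_{t\to\infty}\,t^{p+2\kappa}(\log t)^2\operatorname{Gap}_t(z(t))>0.$$

*(iii) If $p\ge\sigma$ and $\nu<1$, the solution with $z(t_0)=v(t_0)=0$ satisfies*
$$\liminf_{t\to\infty}\,t^\rho(\log t)\operatorname{Gap}_{\mathcal B}(z(t))>0.$$

*Consequently, none of the exponents $\rho$, $\kappa$ and $p+2\kappa$ can be increased, for any choice of parameters to which it applies.*

*Proof.* The coordinates decouple. After multiplication by $n+1$, the $n$-th coordinate solves (2) for the planar problem $\mathcal L=K(x-1)y$ with $K=2^{-n}$. Identifying $(x,y)$ with $x+iy$, we have for this problem
$$F(z)=-iK(z-1),\qquad G=(\epsilon-iK)z+iK-iK\theta\dot z,\qquad z_t=\frac{-iK}{\epsilon-iK}.$$
For $\phi\in C_c^\infty((1,2);\mathbb C)$ and large $T$, let $\phi_T(t)=\phi(t/T)$ and
$$w_1=\beta\phi_T-\gamma\dot\phi_T,\qquad w_2=a\phi_T-\dot\phi_T-iK\theta w_1.$$
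Multiply (5) by $\phi_T$ and integrate by parts. For every $C^1$ curve $\zeta$, we obtain
$$\int_T^{2T}\big[w_2\dot\zeta+w_1((\epsilon-iK)\zeta+iK)\big]dt=\int_T^{2T}\big[\dot w_2-(\epsilon-iK)w_1\big](z-\zeta)\,dt.\tag{25}$$

(i) Take $K=1$, $\zeta\equiv1$ and a nonzero $\phi\ge0$. The left side of (25) is $\int\epsilon w_1\asymp T^{1+s-p}$. The right side has modulus at most $CT^{1+s}\max_{[T,2T]}|z-1|$. Thus $\max_{[T,2T]}|F(z)|\ge c_0T^{-p}$.

(ii) For large $n$, choose $T$ with $\epsilon(T)=K=2^{-n}$, so that $n\asymp\log T$. Take $\zeta(t)=z_t=\zeta_0(t/T)$, where $\zeta_0(\xi)=-i/(\xi^{-p}-i)$. Uniformly for $\xi\in[1,2]$,
$$\frac{w_2(T\xi)}{T^{1+s-p-\kappa}}\longrightarrow\phi(\xi)\Big(\alpha\xi^{-q}\mathbf 1_{\{p\ge2q+s\}}-icm_0\xi^{q+s}\mathbf 1_{\{p\le2q+s\}}\Big).$$
Neither the bracket nor the derivative of $\zeta_0$ vanishes. We can therefore fix $\phi$ so that the left side of (25) has modulus at least $c_0T^{1+s-p-\kappa}$ for large $n$. The right side has modulus at most $CT^{1+s-p}\max_{[T,2T]}|z-z_t|$. Hence this maximum is at least $c_0T^{-\kappa}$. Dividing by $n+1$ proves the first claim, and (10) gives the second.

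(iii) Consider the planar solution with zero initial data. On bounded time intervals it depends continuously on $K\in[0,1]$, and it vanishes for $K=0$. In particular, the constants $M$ of Section 3 can be chosen independently of $K\in(0,1]$.

Here $r=F(z)$, because both functions solve the first equation of (6) with the same initial value. Use $\tau$, $\iota$ and $Z$ from the proof of Theorem 3.3, and let $X=Z-1$. By (17) and (21),
$$|Z-z|+\tau|Z'+P|\le M\tau^{-\iota(1+\nu)}.\tag{26}$$
Since $P=-iK(z-1)+\epsilon z$, this gives
$$X'=\Big(iK-\frac\nu\tau\Big)X-\frac\nu\tau+\mathcal R,\qquad |\mathcal R|\le M\Big(K\tau^{-\iota(1+\nu)}+\tau^{-1-\iota}+\Big|\epsilon-\frac\nu\tau\Big|\Big).$$
The last term is zero if $\nu>0$, and it is integrable in $\tau$ if $\nu=0$.

Let $d_0\in(0,1]$. Given a large $\bar\tau$, choose $K=2^{-n}$ with $d_0/2\le K\bar\tau^{1-\iota}\le d_0$. Then $K\tau\le\tau^\iota$ for $\tau\le\bar\tau$. For $\tau(t_1)\le\tau_0\le\bar\tau$, the function $U=(K\tau)^\nu \exp(-iK\tau)X$ satisfies
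$$\begin{aligned}\Big|U(\bar\tau)-U(\tau_0)+\nu\int_{K\tau_0}^{K\bar\tau}\xi^{\nu-1}\exp(-i\xi)\,d\xi\Big|&\le\int_{\tau_0}^{\bar\tau}(K\tau)^\nu|\mathcal R|\,d\tau\\ &\le Md_0^{1+\nu}+M\int_{\tau_0}^\infty\Big(\tau^{-1-\iota(1-\nu)}+\Big|\epsilon-\frac\nu\tau\Big|\Big)d\tau.\end{aligned}$$
Fix $d_0$ small and $\tau_0$ large so that the right side is at most $\Gamma(1+\nu)/4$. As $\bar\tau\to\infty$, we have $K\to0$ and $K\bar\tau\to\infty$, and
$$U(\tau_0)-\nu\int_{K\tau_0}^{K\bar\tau}\xi^{\nu-1}\exp(-i\xi)\,d\xi\longrightarrow-\Gamma(1+\nu)\exp(-i\pi\nu/2).$$
For $\nu=0$, this holds because $X(\tau_0)\to-1$. For $0<\nu<1$, it follows from $U(\tau_0)\to0$ and the classical formula $\int_0^\infty\xi^{\nu-1}\exp(-i\xi)\,d\xi=\Gamma(\nu)\exp(-i\pi\nu/2)$.

Thus $|X(\bar\tau)|\ge\frac12\Gamma(1+\nu)\bar\tau^{-\iota\nu}$ for large $\bar\tau$. By (26), at the corresponding time $t$,
$$|F(z)|=K|z-1|\ge c_0\bar\tau^{\,\iota-1-\iota\nu}\asymp t^{-\rho}.$$
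Dividing by $n+1\asymp\log t$ proves (iii).

Finally, $\rho=p$ in all cases not covered by (iii), and then (i) shows that $\rho$ is optimal. ∎

**Remark 4.** These are worst-case statements, and a particular problem may converge faster. Part (i) uses only a planar problem, whereas (ii) and (iii) use arbitrarily small singular values of the coupling. Theorem 5.2 makes no claim about the weaker gap at a fixed saddle point, which vanishes in this example.

## 6. Conclusion

We have determined the worst-case exponent of the duality gap of system (2) for every Tikhonov coefficient $c/t^p$. It equals $p$ for $p<1+q+s$, and $(1+3q+2s)/2$ for $p>1+q+s$. At $p=1+q+s$, it increases linearly with $c$ from the latter value to $1+q+s$, which it reaches at $c=\alpha(1+q+s)$. Selection of the minimal norm saddle point therefore costs nothing in the worst-case rate, since the fastest regime is one in which selection occurs. For $p<1+q+s$, we have also found the optimal tracking and regularized gap exponents. Whether an explicit discretization of (2) has corresponding rates is a question for future work.

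## References

[1] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81 (2002), 747–779.

[2] H. H. Bauschke, P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.

[3] R. I. Boţ, E. R. Csetnek, S. C. László. Tikhonov regularization of a second order dynamical system with Hessian driven damping. *Math. Program.* 189 (2021), 151–186.

[4] R. I. Boţ, D.-K. Nguyen. Tikhonov regularization of monotone operator flows not only ensures strong convergence of the trajectories but also speeds up the vanishing of the residuals. arXiv:2406.00852.

[5] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering.* Springer, 2016.

[6] X. He, Y.-P. Fang. Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724.

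[7] S. C. László. On the strong convergence of the trajectories of a Tikhonov regularized second order dynamical system with asymptotically vanishing damping. *J. Differential Equations* 362 (2023), 355–381.

[8] H.-L. Li, X. He, Y.-B. Xiao. Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930.

[9] H.-L. Li, Y.-B. Xiao. Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems. arXiv:2610.39133.

[10] R. D. C. Monteiro, B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM J. Optim.* 20 (2010), 2755–2787.

[11] J. J. Suh, J. Park, E. K. Ryu. Continuous-time analysis of anchor acceleration. arXiv:2304.00771.

[12] X. Sun, L. He, X.-J. Long. Inertial primal-dual dynamics with Hessian-driven damping and Tikhonov regularization for convex-concave bilinear saddle point problems. arXiv:2412.05931.

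[13] Z. Wang, J. Peypouquet. Inertial primal dual dynamics with Hessian-driven damping for saddle point problems. arXiv:2607.26235.

[14] B. Zhang, X. Zhang. Convergence analysis of Hessian-damped Tikhonov regularized dynamics with oscillation control for convex-concave bilinear saddle point problems. arXiv:2605.12223.
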